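# Exact sampling from Pitman–Yor processes with black-box discrete base measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic program often has access to the base measure of a Dirichlet or Pitman–Yor process only by calling it. The size-biased, or "laziest", initialization makes one call per atom, so $n$ samples cost order $\log n$ or $n^\alpha$ calls, where $\alpha$ is the discount. We determine how far an exact sampler can reduce this number when the base measure is discrete, with known support and unknown probabilities. If the support is infinite, the expected number of calls cannot be reduced at all. If it has $k\ge2$ points with probabilities $h_1\le\dots\le h_k$, the optimal expected number is the smaller of the size-biased cost and
$$k^\alpha\max_j\frac{(\log(1+j))^{1-\alpha}}{h_j},$$
up to constants that depend only on the two parameters of the process. In particular, the whole random measure can then be generated exactly from finitely many calls. When the unknown base measure is uniform, order $k^{1+\alpha}(\log k)^{1-\alpha}$ calls are necessary and sufficient for this.

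---

Stochastic memoization [9] turns an arbitrary procedure into the base measure of a Dirichlet Process (DP) or Pitman–Yor Process (PYP). Each new atom then requires a run of that procedure, which may be expensive. Bloem-Reddy et al. [3] showed that recursive coin-flipping can create an infinite expected number of atoms, and that the size-biased representation is the only lazy initialization that creates no unused ones. Their base measures are non-atomic. Many memoized procedures, however, return words, trees or labels, as in hierarchical language models [22]. Different atoms then carry the same value, and the program might not need to pay for each of them.

We give three results on this question. The first is that the laziest initialization remains exactly optimal for every discrete base measure with infinite support. The second is a sampler that, on a known finite support, generates the entire DP or PYP with a finite expected number of calls. The third is a lower bound, valid for all exact samplers, that matches our upper bound up to constants at every sample size and every such base measure. For the DP the limiting cost is the coupon collector's time. For the PYP it can be larger by a power of the support size.

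## 1 Black-box base measures and lazy initialization

Let $\mathcal A$ be a countable set of $k\in\{2,3,\dots,\infty\}$ *letters*, and let $\Delta$ be the set of probability vectors on $\mathcal A$ with all entries positive. Fix $\alpha\in[0,1)$ and $\theta>-\alpha$. The PYP with base measure $h\in\Delta$ is
$$\mathbf P=\sum_{j\ge1}\widetilde P_j\,\delta_{\Omega_j},\qquad \widetilde P_j=V_j\prod_{i<j}(1-V_i),\tag{1}$$
where $V_j\sim\mathrm{Beta}(1-\alpha,\theta+j\alpha)$ and $\Omega_j\sim h$ are all independent. The DP is the case $\alpha=0$. Let $\mathbf X_n=(X_1,\dots,X_n)$ be i.i.d. from $\mathbf P$.

An *$n$-sampler* is a program that knows $\alpha,\theta,n$ and $\mathcal A$, and has access to $h$ only through *calls*, which return independent draws from $h$. For every $h\in\Delta$ it must halt almost surely and return $\mathbf X_n$ with exactly the correct law. For finite $k$, an *$\infty$-sampler* returns the vector $(\mathbf P(\{a\}))_{a\in\mathcal A}$.

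The cost of a sampler is its number of calls $N$. Real arithmetic and draws from known distributions are free. Throughout, $c$ and $C$ are positive constants that depend only on $(\alpha,\theta)$, and $\gamma_x$ denotes a $\mathrm{Gamma}(x,1)$ variable.

**Sampling by the size-biased representation.** The laziest initialization [3] draws the location of an atom when the sample first selects it. Thus $N=K_n$, the number of terms of (1) selected by $\mathbf X_n$. Put $\kappa_n=\mathbb E K_n$ and $\kappa_\infty=\infty$. Then $\kappa_n$ has order $n^\alpha$ if $\alpha>0$ and order $\log(1+n)$ if $\alpha=0$. In both cases $K_n/\kappa_n$ has a positive almost sure limit [20, §3.3].

**Sampling the DP with finitely many calls.** Let $k<\infty$, and place successive calls at the points of a unit-rate Poisson process. The points at which $a$ is returned form *stream $a$*. The streams are independent Poisson processes with rates $h_a$. A sampler may also make *direct* calls, which are not entered in the streams.

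**Algorithm 1** An $\infty$-sampler for the DP

```
for each letter a do
    t = first point of stream a
    repeat
        x ~ density proportional to exp(−x) max(1, x)^θ on (0, ∞)
        make Poisson(θ |log x|) direct calls
    until (x ≤ 1 and none returned a) or (x > 1 and all returned a)
    G_a = x exp(−t/θ)
end for
return (G_a / Σ_b G_b)_a
```

A proposal $x$ is accepted with probability $x^{\theta h_a}$ if $x\le1$, and $x^{-\theta(1-h_a)}$ if $x>1$. The accepted value is therefore $\mathrm{Gamma}(1+\theta h_a,1)$. Since $e^{-t/\theta}\sim\mathrm{Beta}(\theta h_a,1)$, the $G_a$ are independent $\mathrm{Gamma}(\theta h_a,1)$ variables, and the output is $\mathrm{Dirichlet}(\theta h)$ as required.

### 1.1 The optimal number of calls

No saving of this kind is possible on an infinite support.

**Theorem 1.** *Let $k=\infty$ and $n<\infty$. Every $n$-sampler satisfies $\mathbb E_hN\ge\kappa_n$ for every $h\in\Delta$. The laziest initialization attains equality.*

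For finite $k$, number the letters so that $h_1\le\dots\le h_k$. This order is used only in the analysis, and the sampler does not know it. Define
$$\Phi=\Phi(h)=k^\alpha\max_{1\le j\le k}\frac{(\log(1+j))^{1-\alpha}}{h_j}.$$

**Theorem 2.** *There are $c,C>0$, depending only on $(\alpha,\theta)$, such that the following hold for all $2\le k<\infty$ and $1\le n\le\infty$.*

*(i) Every $n$-sampler satisfies $\mathbb E_hN\ge c\min\{\kappa_n,\Phi(h)\}$ for every $h\in\Delta$.*

*(ii) Some $n$-sampler satisfies $\mathbb E_hN\le C\min\{\kappa_n,\Phi(h)\}$ for every $h\in\Delta$.*

The lower bounds are proved in Appendix A, and the upper bound in Appendices B and C. Theorem 2 says that the laziest initialization is optimal up to constants until its cost reaches $\Phi$, after which the optimal cost stops growing. Part (i) holds at each $h$, so tuning a sampler to one base measure cannot evade it.

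For example, take $\alpha=1/2$ and $h$ uniform. Coin-flipping makes infinitely many calls in expectation [3], and the laziest initialization makes order $\sqrt n$. The optimum has order $\min\{\sqrt n,\ k^{3/2}\sqrt{\log k}\}$, although every letter has typically been seen after about $k\log k$ calls.

For the DP we also obtain the leading constant. Let $t_{\rm cov}(h)$ be the expected number of calls until every letter has appeared, which is at least $k\log k$.

**Proposition 1.** *Let $\alpha=0$ and $k<\infty$. Every $\infty$-sampler has $\mathbb E_hN\ge t_{\rm cov}(h)$, and Algorithm 1 has $\mathbb E_hN\le t_{\rm cov}(h)+Ck$.*

### 1.2 Related work

**Counting atoms.** Besides [3], the number of instantiated atoms has been analyzed for truncations of the PYP [1] and for slice samplers [4; 7]. These schemes draw one location per atom, and their cost diverges as the sample size or the accuracy grows. To our knowledge, neither an exact DP or PYP sampler with black-box cost bounded in $n$, nor a lower bound over all such samplers, was previously available for discrete base measures.

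**Bernoulli factories.** A sampler in our sense is a Bernoulli factory [15; 18] whose input is a die and whose output is a random measure or a sample from one. General results on factories with several parameters [17; 19] concern finitely many outcomes and do not give bounds uniform in $n$. Matching bounds for drawing one letter from a power of an unknown distribution appear in [6]. The closest use of factories in Bayesian nonparametrics is by Heaukulani and Roy [11], who give black-box constructions of exchangeable sequences of random multisets. Our lower bounds start from the observation of Keane and O'Brien [15] that each finite run has a probability that is a monomial in the unknown parameters.

## 2 A sampler for the whole Pitman–Yor process

Let $\alpha\in(0,1)$ and $k<\infty$, and write
$$\rho=1-\alpha,\qquad\beta=1/\rho,\qquad\lambda_a=h_a^\beta .$$
Let $S_a$ be i.i.d. stable variables with $\mathbb Ee^{-uS_a}=e^{-u^\alpha}$. The sum $T=\sum_ah_a^{1/\alpha}S_a$ has the same stable law. By [21, Proposition 14],
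$$(\mathbf P(\{a\}))_a\ \text{ has the law of }\ (h_a^{1/\alpha}S_a/T)_a\ \text{ tilted by }\ T^{-\theta}/\mathbb ET^{-\theta}.\tag{2}$$
Kanter's representation [14] states that, for independent $U\sim\mathrm{Unif}(0,\pi)$ and $E\sim\mathrm{Exp}(1)$,
$$S_a\overset d=\Big(\frac{A(U)}E\Big)^{\rho/\alpha},\qquad A(u)=\Big(\frac{\sin^\alpha(\alpha u)\sin^\rho(\rho u)}{\sin u}\Big)^{\beta}.\tag{3}$$

We therefore want exponential variables with the unknown rates $\lambda_a$. Thinning a unit-rate clock produces one at a cost of order $h_a^{-\beta}$, which is too high. But $\mathbf P$ is normalized, so the rates may share an unknown factor. We generate exponentials with rates $\lambda_aG$, where $G$ is a gamma variable that is *never instantiated*. This takes five subroutines.

Each stream has a pointer, initially at $0$. A *probe of length $t$* advances the pointer of stream $a$ until it reaches a point of the stream (a *hit*) or has moved a distance $t$. Calls are made only as far as the furthest pointer, and are inspected only through probes. Given the past, a probe hits with probability $1-e^{-h_at}$.

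**Power: a $p^\beta$-coin from $p$-coins.** Flip $\lfloor\beta\rfloor$ coins, failing at the first tails. If all are heads and $f=\beta-\lfloor\beta\rfloor$ is zero, succeed. If all are heads and $f>0$, then for $i=1,2,\dots$ flip a coin, succeed on heads, and on tails fail with probability $f/i$. This last phase succeeds with probability $p^f$ [16, Algorithm 1]. It is reached with probability at most $p$ and takes at most $1/p$ flips on average. So Power uses at most $\beta+1$ flips on average.

**Odds$(a,s)$: a coin with odds $\lambda_as$.** Put $v=h_as^\rho$ and $p=v/(1+v)$. A probe of length $s^\rho\gamma_1$ hits with probability $p$, and a probe of length $s^\rho\gamma_\beta$ misses with probability $(1-p)^\beta$. Until a value is returned, make one of the following two attempts, chosen by a fair coin.

- Run Power on probes of the first kind, and return $1$ if it succeeds.
- Make a probe of the second kind, and return $0$ if it misses.

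The odds of returning $1$ are $v^\beta=\lambda_as$.

**Inverse$(e)$: a coin with probability $1/W$.** Here $e\in[0,\infty)^{\mathcal A}$ is known and $W=1+\sum_a\lambda_ae_a$. In each *round*, draw $u\sim\mathrm{Unif}(0,1)$, a bit $B_0$ with odds $u$, and $B_a=\mathrm{Odds}(a,ue_a)$ for every $a$. Stop when exactly one bit equals $1$, and return $B_0$. Given $u$, that bit is selected in proportion to its odds, so the output is $1$ with probability $1/W$. A round stops with probability at least
$$\int_0^1uWe^{-uW}du\ge\frac1{4W}.\tag{4}$$

**Ratio$(a,R,M)$: a copy of $\gamma_R/(\lambda_a\gamma_M)$, with independent gammas.** This is the $R$th point of a Poisson process with random rate $\lambda_a\gamma_M$. With the rate integrated out, the intensity at time $s$ after $i$ points is $(M+i)\lambda_a/(1+\lambda_as)$. We simulate it by thinning.

Put $\delta=k^{-1/\alpha}$ and propose points at rate $(M+i)/(\delta+s)$. Accept a proposal at $s$ if $\mathrm{Odds}(a,s)=1$. Otherwise, with probability $\delta$, run Power on direct calls (heads means that the call returns $a$) and accept if it succeeds. The total acceptance probability is $\lambda_a(s+\delta)/(1+\lambda_as)$, as required.

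**Next$(a)$: an exponential with rate $\lambda_aG$.** Keep a state $(M,e)$, initially $(m,0)$. Run $\mathrm{Inverse}(e)$ until it returns $1$, and let $R$ be the number of runs. Return $y=\mathrm{Ratio}(a,R,M)$, and then add $1$ to $M$ and $y$ to $e_a$. Lemma 2 below shows that successive outputs behave as if they shared one variable $G\sim\mathrm{Gamma}(m,1)$.

We may assume $\theta>0$. Indeed, by (1), one call and a PYP with parameters $(\alpha,\theta+\alpha)$ give a PYP with parameters $(\alpha,\theta)$. Let $g_\rho$ be the stable density with Laplace transform $e^{-u^\rho}$.

**Algorithm 2** An $\infty$-sampler for the PYP with $\alpha,\theta>0$

```
m = k + 8 + θ/α
S* ~ density proportional to s^(−m) g_ρ(s)
B ~ Beta(θ/α, m/ρ − θ/α),  V = B (S*)^(−ρ)
repeat                                            ▷ One sweep.
    for each letter a do
        y_a = Next(a),  U_a ~ Unif(0, π)
        s_a = (V/10)^(1/α) (A(U_a)/y_a)^(ρ/α)
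    end for
    accept the vector s with probability exp(−Σ_a s_a)
until 10 vectors have been accepted
return the sum of the accepted vectors, normalized
```

**Proposition 2.** *Algorithm 2 is an $\infty$-sampler, and $\mathbb E_hN\le C\Phi(h)$ for every $h\in\Delta$.*

Part of the analysis extends to the Normalized Inverse Gaussian Process (NIGP) used in [3]. It has $\alpha=1/2$ and a tilt proportional to $e^{-bT}$ in (2).

**Proposition 3.** *Let $\alpha\in(0,1)$ and $k<\infty$, and replace the tilt in (2) by a bounded $\varphi(T)\ge0$ with mean one. Every $n$-sampler has $\mathbb E_hN\ge c\min\{n^\alpha,\Phi(h)\}$, and some $\infty$-sampler has $\mathbb E_hN\le C\sum_ah_a^{-\beta}$. Here $c$ and $C$ depend on $\alpha$ and $\sup\varphi$.*

**Related work.** The elementary devices above are known. Poisson processes built from coin flips are used by Huber [13], and the acceptance test in Algorithm 1 is the Poisson coin of [2]. Odds is an instance of the two-coin algorithm [8], and Inverse uses rejective sampling [10]. Exponentially tilted stable variables are generated in several pieces in [12]. For polynomially tilted ones and their gamma identities, see [5; 21]. The new ingredient is the shared, uninstantiated scale, which brings the cost down to $\Phi$.

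**Future directions.** The two bounds in Proposition 3 do not match, so the optimal cost for the NIGP remains open. We have counted only calls, and have not optimized the other computation or the dependence on $(\alpha,\theta)$. The factor $k^\alpha$ in the lower bound comes from events of probability exponentially small in $k$. It would be useful to know how much of it remains when a small total variation error is allowed.

## A Proofs of the lower bounds

For a finite word $w$, write $h^w=\prod_ih_{w_i}$. Any sampler satisfies
$$\mathbb P_h[\text{it halts having seen exactly }w,\text{ with output in }\mathcal B]=h^w\nu_w(\mathcal B),\tag{5}$$
where $\nu_w$ does not depend on $h$. Also, an $n$-sampler gives an $n'$-sampler with the same calls for every finite $n'\le n$.

**Lemma 1.** *For $n<\infty$, almost surely every letter in the output of an $n$-sampler has been returned by a call.*

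*Proof.* Suppose that $w$ omits $a$ and $\nu_w(a\in\mathbf X_n)>0$. Let $h_a\to0$, increasing the other entries proportionally. By (5), the probability of outputting $a$ stays bounded away from zero. But this probability is at most $nh_a$. ∎

*Proof of Theorem 1.* By Wald's identity, the expected number of calls that return $a$ is $h_a\mathbb E_hN$. By Lemma 1, it is at least $\mathbb P_h[a\in\mathbf X_n]=1-\mathbb E(1-h_a)^{K_n}$. Hence
$$\mathbb E_hN\ge\mathbb E\,\frac{1-(1-h_a)^{K_n}}{h_a}.\tag{6}$$
When $k=\infty$ there are letters with $h_a$ arbitrarily small, and along them the right side tends to $\kappa_n$. ∎

*Proof of Theorem 2(i).* It suffices to find $c_0>0$ such that, for finite $n$,
$$\kappa_n\le c_0\Phi\quad\Longrightarrow\quad\mathbb E_hN\ge c\kappa_n.\tag{7}$$
Indeed, we can apply (7) to the largest $n'\le n$ with $\kappa_{n'}\le c_0\Phi$, and use $\kappa_{n'+1}\le2\kappa_{n'}$. If there is no such $n'$, then $\Phi<1/c_0$, and the bound $N\ge1$ from Lemma 1 suffices.

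Inequality (6) also holds for finite $k$, and gives $\mathbb E_hN\ge\frac12\mathbb E\min\{K_n,1/h_1\}$. Since $\inf_nK_n/\kappa_n>0$ almost surely,
$$\mathbb E_hN\ge c\min\{\kappa_n,1/h_1\}.$$
So in proving (7) we may assume $\kappa_nh_1>C_0$, for a large constant $C_0$ of our choice. Let $j$ attain the maximum in $\Phi$, and put $\ell=\log(1+j)$.

**The case $\alpha>0$.** We construct events $\mathcal B_a$ such that one of them is likely to occur under $h$, while $\mathcal B_a$ is exponentially unlikely once the mass of $a$ is increased.

Let $Q_h$ be the law of $\mathbf X_n$, and let $Q_h^0$ be this law when $\theta=0$. We have $\mathbb ET^{-s}<\infty$ for all $s>-\alpha$, so the tilt in (2) is in $L^p$ for some $p>1$. By Hölder's inequality there are constants $C_1$ and $\omega\in(0,1)$ such that
$$Q_h(\mathcal B)\le C_1Q^0_h(\mathcal B)^\omega\quad\text{for all }h\text{ and }\mathcal B.\tag{8}$$

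For a positive vector $g$, let $\Pi_a$ be conditionally independent Poisson processes with rates $g_a^{1/\alpha}S_a$. The labels of the first $n$ points of their superposition have law $Q^0_{g/\|g\|_1}$. If $\tau$ is the time of the $n$th point, the number of occurrences of $a$ is $n_a=\Pi_a(\tau)$. Put $\mu_b=nh_b^{1/\alpha}$. For a small constant $\delta_0$, define
$$\mathcal B_a=\{n_a\le k,\ \text{and at least }(k-1)/2\text{ letters }b\ne a\text{ have }n_b\ge\delta_0\mu_b\}.$$

*Step 1: $Q_h(\bigcup_a\mathcal B_a)\ge3/4$.* Take $g=h$, and fix $\varepsilon$ with $C_1(7\varepsilon)^\omega\le1/4$. Here $\tau=\gamma_n/T$. So for a small constant $\delta_1$, we have $\delta_1n\le\tau\le n/\delta_1$ with probability at least $1-\varepsilon$.

Choose $s_0>0$ with $\mathbb P[S_b<s_0]\le\varepsilon/2$, and set $\delta_0=\delta_1s_0/2$. Chebyshev's inequality gives
$$\mathbb P[\Pi_b(\delta_1n)<\delta_0\mu_b]\le\frac\varepsilon2+\frac2{\delta_0\mu_b}\le\varepsilon$$
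for large $C_0$, because $\mu_b^\alpha\ge c\kappa_nh_1>cC_0$. By Markov's inequality, the probability that this event occurs for more than $(k-1)/2$ letters is at most $4\varepsilon$.

By (3), for a constant $c_1>0$,
$$p_j:=\mathbb P[S_a^{-\alpha}\ge(c_1\ell)^\rho]=\mathbb E(1+j)^{-c_1A(U)}.$$
For small $c_1$ we have $(1-p_j)^j\le\varepsilon$ for all $j\ge1$. To see this, require that $c_1$ times a median of $A(U)$ is at most $1/2$. Then $p_j\ge\frac12(1+j)^{-1/2}$, which covers all large $j$. For each of the finitely many other $j$, $p_j\to1$ as $c_1\to0$.

So with probability at least $1-\varepsilon$, some $a\le j$ has $S_a^{-\alpha}\ge(c_1\ell)^\rho$. For the first such $a$, the mean of $\Pi_a(n/\delta_1)$ given $(S_b)_b$ is at most
$$\frac1{\delta_1}\Big(\frac{n^\alpha h_j}{(c_1\ell)^\rho}\Big)^{1/\alpha}\le\frac{k}{\delta_1}\Big(\frac{Cc_0}{c_1^\rho}\Big)^{1/\alpha}\le\varepsilon k$$
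for small $c_0$. Here we used $n^\alpha\le Cc_0\Phi=Cc_0k^\alpha\ell^\rho/h_j$. Thus $\Pi_a(n/\delta_1)>k$ with probability at most $\varepsilon$.

Outside these exceptional events, whose total probability is at most $7\varepsilon$, some $\mathcal B_a$ occurs. Step 1 now follows from (8).

*Step 2: $\mathcal B_a$ is unlikely after a perturbation.* Fix a constant $\Lambda$ such that $2C_1ke^{(1-\omega\Lambda)k}\le1/4$ for all $k\ge2$. Let $g$ be $h$ with $\eta>0$ added to entry $a$, and put $h'=g/(1+\eta)$. Let $t=\delta_2n$.

If $\mathcal B_a$ occurs and $\tau\le t$, then $\Pi_b(t)\ge\delta_0\mu_b$ for at least $(k-1)/2$ letters $b\ne a$. These events are independent. By Markov's inequality given $S_b$, each has probability at most $q=\mathbb E\min\{1,\delta_2S_b/\delta_0\}$, which tends to zero with $\delta_2$. So this case has probability at most $(4q)^{(k-1)/2}\le e^{-\Lambda k}$ for a small constant $\delta_2$.

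If $\mathcal B_a$ occurs and $\tau>t$, then $\Pi_a(t)\le k$. This has probability at most
$$2^k\,\mathbb E2^{-\Pi_a(t)}=2^k\exp\{-(t/2)^\alpha(h_a+\eta)\}\le e^{-\Lambda k}$$
if we take $\eta=C_2k/n^\alpha$ with a large constant $C_2$. By (8), $Q_{h'}(\mathcal B_a)\le2C_1e^{-\omega\Lambda k}$.

*Step 3: change of measure.* Every entry of $h$ is at most $1+\eta$ times the same entry of $h'$. Hence $h^w\le e^k(h')^w$ for words of length at most $k/\eta=n^\alpha/C_2$. By (5) and exactness at $h'$,
$$\mathbb P_h[N\le n^\alpha/C_2,\ \mathbf X_n\in\mathcal B_a]\le e^kQ_{h'}(\mathcal B_a)\le\frac1{4k}.$$
Summing over $a$ and using Step 1 gives $\mathbb P_h[N>n^\alpha/C_2]\ge1/2$. This proves (7).

**The case $\alpha=0$.** Take $c_0=1$ and $t=\lfloor\kappa_n/4\rfloor$. Since $\kappa_n>C_0/h_1\ge C_0k$, for large $C_0$ we have
$$t\ge\kappa_n/8,\qquad h_j\le\ell/\kappa_n\le1/2,\qquad\ell\ge\kappa_nh_j>C_0.$$
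Let $F_t$ be the number of letters absent from $t$ independent draws from $h$. Its mean $u$ satisfies
$$u\ge je^{-2h_jt}\ge j/\sqrt{1+j},$$
which is large when $C_0$ is large. The absence indicators are negatively correlated, so $\mathbb P[F_t<u/2]\le4/u$.

The number of letters absent from $\mathbf X_n$ has the law of $F_{K_n}$. Here $K_n$ is a sum of independent Bernoulli variables, so $\mathbb P[K_n<2t]\le4/\kappa_n$. Moreover, $\mathbb EF_{2t}\le e^{-h_1t}u\le e^{-C_0/8}u$. Hence $\mathbf X_n$ omits $u/2$ or more letters with probability at most $4/\kappa_n+2e^{-C_0/8}$.

Extend the calls to an infinite i.i.d. sequence. By Lemma 1, if $N\le t$ then the output omits every letter absent from the first $t$ terms. Therefore
$$\mathbb P_h[N\le t]\le4/u+4/\kappa_n+2e^{-C_0/8}\le1/2$$
for large $C_0$, which proves (7). ∎

## B Analysis of the number of calls made by Algorithms 1 and 2

We use two facts repeatedly.

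First, the final position $\sigma$ of the furthest pointer is a stopping time for the streams, given the sampler's other randomness and its direct calls. So the expected number of stream calls is $\mathbb E\sigma$.

Second, suppose that $\xi_1,\dots,\xi_k$ satisfy $\mathbb P[\xi_j>x]\le e^{-x}$, with arbitrary dependence. By a union bound, $\xi=\max_j(\xi_j-2\log(1+j))_+$ satisfies
$$\mathbb P[\xi>x]\le e^{-x},\qquad\text{and}\qquad\xi_j\le2(1+\xi)\log(1+j)\ \text{ for all }j.\tag{9}$$

*Proof of Proposition 1.* Almost surely $\mathbf P$ charges every letter, so every letter eventually occurs in a sample from $\mathbf P$. Applying Lemma 1 for all $n$ shows that an $\infty$-sampler must see every letter. This is the lower bound.

In Algorithm 1, the stream calls stop when every letter has appeared. Each proposal uses $\theta\,\mathbb E|\log x|\le C$ direct calls on average, and is accepted with probability
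$$\Gamma(1+\theta h_a)\Big/\int_0^\infty e^{-x}\max(1,x)^\theta dx\ge c.$$
By Wald's identity, each letter needs at most $C$ direct calls on average. ∎

For $\alpha=0$, (9) gives $t_{\rm cov}\le C\Phi$, and $k\le1/h_1\le C\Phi$. So Algorithm 1 also has $\mathbb E_hN\le C\Phi$.

To analyze Algorithm 2, we let the sweeps continue forever and charge only for the first $J$, where $J$ is the sweep at which the algorithm stops. Let $y_{i,a}$ be the output of $\mathrm{Next}(a)$ in sweep $i$.

**Lemma 2.** *We can write $y_{i,a}=E_{i,a}/(\lambda_aG)$, where $G\sim\mathrm{Gamma}(m,1)$ and $E_{i,a}\sim\mathrm{Exp}(1)$ are independent.*

*Proof.* Given the past, $R$ is geometric with mean $W$, so $\gamma_R\overset d=W\gamma_1$. The next output therefore has the law of $W\gamma_1/(\lambda_a\gamma_M)$. In the stated model, $G$ given the earlier outputs is gamma with shape $M$ and rate $W$, so the next output has the same conditional law. The two sequences thus have the same law. We may define $G$ as the almost sure limit of $M/W$. ∎

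**Lemma 3.** *There is a constant $\varepsilon>0$ such that, given the past, the number $Z$ of hits in one run of $\mathrm{Odds}(a,s)$ satisfies $\mathbb Ee^{\varepsilon Z}\le1+Ch_as^\rho$.*

*Proof.* Each attempt ends the run with probability $\frac12(p^\beta+(1-p)^\beta)\ge2^{-\beta}$. It has at most $\lceil\beta\rceil$ hits. It has none unless its first probe hits, which happens with probability at most $\beta v$. Summing over the index of the last attempt with a hit gives
$$\mathbb Ee^{\varepsilon Z}-1\le\sum_{i\ge1}(1-2^{-\beta})^{i-1}\beta v\,e^{\varepsilon\lceil\beta\rceil i}\le Cv$$
for small $\varepsilon$. ∎

*Proof of Proposition 2.*

**Exactness.** The variable $G$ is independent of $(S^*,B)$. The density of $G/S^*$ is proportional to
$$x^{m-1}\int_0^\infty e^{-xs}g_\rho(s)\,ds=x^{m-1}e^{-x^\rho}.$$
Hence $(G/S^*)^\rho\sim\mathrm{Gamma}(m/\rho,1)$, and $L:=VG^\rho\sim\mathrm{Gamma}(\theta/\alpha,1)$.

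By Lemma 2 and (3), given $(G,V)$ the sweeps are i.i.d., with $s_a=(Lh_a/10)^{1/\alpha}S_a$. Each is accepted with probability $e^{-L/10}$. The sum of ten accepted vectors has independent coordinates, with Laplace transforms
$$\exp\{-Lh_a((1+u)^\alpha-1)\}.$$
This is the law of $((Lh_a)^{1/\alpha}S_a)_a$ tilted by $\exp(L-L^{1/\alpha}T)$. Normalizing and integrating over $L$, we obtain $(h_a^{1/\alpha}S_a/T)_a$ tilted in proportion to
$$\int_0^\infty l^{\theta/\alpha-1}e^{-l^{1/\alpha}T}dl\ \propto\ T^{-\theta}.$$
This is (2).

Given $L$, the variable $J$ is a sum of ten geometric variables with mean $e^{L/10}$. Therefore
$$\mathbb EJ^9\le C\,\mathbb Ee^{9L/10}\le C.\tag{10}$$
Each subroutine halts almost surely, and hence so does the algorithm.

**Reduction of the cost to two sums.** Over the first $J$ sweeps, define
$$D_a=\sum_{\text{runs of Next}(a)}(M+R)\,y^\rho,\qquad D'=\sum_{\text{rounds of Inverse}}\max_be_b^\rho .$$

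Direct calls occur only in Ratio, which starts Power on direct calls at rate at most
$$(M+R)\frac\delta{\delta+s}\le(M+R)\Big(\frac\delta s\Big)^\alpha=\frac{(M+R)s^{\rho-1}}k .$$
Integrating over $s\le y$ shows that the expected number of direct calls is at most $C\,\mathbb E\sum_aD_a/k\le C\,\mathbb E\max_aD_a$.

Let $Z_a$ be the total number of hits on stream $a$, and let $\sigma_a$ be the final position of its pointer. Each round of Inverse runs $\mathrm{Odds}(a,s)$ once, with $s\le\max_be_b$. Within $\mathrm{Ratio}(a,R,M)$, runs of $\mathrm{Odds}(a,s)$ occur at a predictable rate of at most $(M+R)/s$.

By Lemma 3, the exponential compensator of $\varepsilon Z_a$ therefore grows by at most $Ch_a\max_be_b^\rho$ in a round of Inverse, and at rate at most $Ch_a(M+R)s^{\rho-1}$ within Ratio. Optional stopping for the resulting nonnegative supermartingale gives
$$\mathbb E\exp\{\varepsilon Z_a-Ch_a(D_a+D')\}\le1.$$

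We also have $\mathbb E[e^{h_a\sigma_a/2}2^{-Z_a}]\le1$. Indeed, a probe of length $t$ multiplies the running value of this quantity by a factor with conditional mean
$$\int_0^t\tfrac12h_ae^{-h_ax/2}dx+e^{-h_at/2}=1.$$

Applying Markov's inequality to these two bounds yields
$$\sigma_a\le C(D_a+D')+C(\xi_a+\xi_a')/h_a,$$
where $\xi_a,\xi'_a\ge0$ have tails at most $e^{-x}$. By (9) and $\log(1+j)\le k$,
$$\mathbb E\max_a\frac{\xi_a+\xi'_a}{h_a}\le C\max_j\frac{\log(1+j)}{h_j}\le C\Phi.$$
Adding direct and stream calls, we obtain
$$\mathbb E_hN\le C\,\mathbb E\big[\max_aD_a+D'\big]+C\Phi.\tag{11}$$

**Moment bounds.** Put $Y_i=\max_ay_{i,a}^\rho$, and let $W_i$ be the value of $W$ after sweep $i$. Since $m\ge k+8$, we have $\|1/G\|_8\le1/k$. By Lemma 2,
$$y_{i,a}^\rho=\frac{E_{i,a}^\rho}{h_aG^\rho},\qquad W_i=1+\frac1G\sum_{l\le i}\sum_aE_{l,a}.$$
Applying (9) to $(E_{i,a})_a$ and using independence, we get
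$$\|Y_i\|_4\le Ck^{-\rho}k^{-\alpha}\Phi=C\Phi/k,\qquad\|W_i\|_8\le Ci.$$

During sweep $i$ we have $M\le Cik$, $W\le W_i$ and $\max_be_b^\rho\le Y_1+\dots+Y_i$. Each $R$ in this sweep is conditionally geometric with mean $W$, so $\|R\|_4\le Ci$. By Hölder's inequality,
$$\mathbb E\max_aD_a\le\sum_{i\ge1}\mathbb E\Big[\mathbf 1_{\{J\ge i\}}\Big(Cik+\sum_aR_{i,a}\Big)Y_i\Big]\le C\Phi\sum_{i\ge1}i\,\mathbb P[J\ge i]^{1/2}.$$

By (4) and Wald's identity, a run of Next contains at most $4W^2$ rounds of Inverse in conditional expectation. The event $\{J\ge i\}$ is determined before sweep $i$ begins. Hence
$$\mathbb ED'\le4k\sum_{i\ge1}\mathbb E\big[\mathbf 1_{\{J\ge i\}}W_i^2(Y_1+\dots+Y_i)\big]\le C\Phi\sum_{i\ge1}i^3\,\mathbb P[J\ge i]^{1/2}.$$
By (10), $\mathbb P[J\ge i]^{1/2}\le Ci^{-9/2}$, so both series are bounded by constants. Now (11) gives $\mathbb E_hN\le C\Phi$. ∎

*Proof of Proposition 3.* The proof of Theorem 2(i) applies with $n^\alpha$ in place of $\kappa_n$. It uses the tilt only through (8) and the bound $\inf_n\mathbb P[K_n\ge cn^\alpha]\ge1/2$. Both follow from the case $\theta=0$, because the tilt is bounded.

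For the upper bound, thin a unit-rate Poisson process by running Power on direct calls. Its first retained point is $y_a\sim\mathrm{Exp}(\lambda_a)$, at an expected cost of at most $(\beta+1)/\lambda_a$. By (3), $(A(U_a)/y_a)^{\rho/\alpha}\overset d=h_a^{1/\alpha}S_a$. Generate these variables for all $a$, accept the vector with probability $\varphi(T)/\sup\varphi$, and normalize it. The expected number of trials is $\sup\varphi$. ∎

## C Samplers for finite $n$

*Proof of Theorem 2(ii).* Appendix B covers $n=\infty$. For finite $n$ we must choose between an $\infty$-sampler and the laziest initialization without knowing $\Phi$. Suppose that $\widehat\Phi$ is a stopping time for the streams with
$$\mathbb E\widehat\Phi\le C\Phi,\qquad\mathbb P[\widehat\Phi\le x\Phi]\le Cx\quad\text{for all }x>0.\tag{12}$$
Reveal the streams up to time $\min\{\widehat\Phi,\kappa_n\}$, and then discard them. If $\widehat\Phi\le\kappa_n$, run the $\infty$-sampler and draw $\mathbf X_n$ from its output. Otherwise use the laziest initialization.

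Both branches use fresh calls, so the output is exact. By (12) and Markov's inequality, the expected cost is at most
$$\mathbb E\min\{\widehat\Phi,\kappa_n\}+C\Phi\,\mathbb P[\widehat\Phi\le\kappa_n]+\kappa_n\mathbb P[\widehat\Phi>\kappa_n]\le C\min\{\kappa_n,\Phi\}.$$
It remains to construct $\widehat\Phi$. Let $r=\lceil k^\alpha\rceil$, and let $t_a$ be the $r$th point of stream $a$.

If $\alpha=0$, take $\widehat\Phi=\max_at_a$. The bound on its mean follows from (9). With $j$ and $\ell$ as in Appendix A, and $x\le1/2$,
$$\mathbb P[\widehat\Phi\le x\Phi]\le(1-e^{-x\ell})^j\le x\ell\big(1-(1+j)^{-1/2}\big)^{j-1}\le Cx.$$

If $\alpha>0$, sort the times as $t_{[1]}\ge\dots\ge t_{[k]}$ and take
$$\widehat\Phi=\max_j(\log_2(1+j))^\rho\,t_{[j]}.$$
This is a stopping time because it is at least $t_{[1]}$. The variables $\zeta_a=h_at_a/r$ are i.i.d. copies of $\gamma_r/r$, and monotonicity of order statistics gives
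$$c\min_a\zeta_a\le\widehat\Phi/\Phi\le C\max_a\zeta_a.$$
Since $\mathbb Ee^{r\zeta_a/2}=2^r$, Jensen's inequality gives $\mathbb E\max_a\zeta_a\le(2/r)\log(k2^r)\le C$. For $x\le1/(2e)$,
$$\mathbb P[\min_a\zeta_a\le x]\le k(ex)^r\le k2^{1-r}ex\le Cx.$$
In both cases the second bound in (12) is trivial for larger $x$. This proves (12) and the theorem. ∎
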